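\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pc}{\mathit{pc}}
\newcommand{\Pred}{\mathsf{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}

\title{Learning to Combine Human Labels:\\ Optimal Finite-Sample Power Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparing a classifier with a panel of human raters requires a rule for combining the panel's labels, and that rule has to be learned. Resnick, Kong, Schoenebeck and Weninger proved that their Anonymous Bayesian Combiner is optimal for a fixed panel size as the number of items tends to infinity. We prove a sharp finite-sample theorem. For every number of items, panel size, and larger number of labels per training item, we determine the minimax excess cross-entropy of a learned combiner, up to a factor that depends only on the number of possible labels. Nothing is assumed about the distribution of items. The original combiner can have infinite expected loss at every sample size. Adding explicit pseudo-counts makes it rate optimal over a wide range, and Laplace's rule and a local polynomial combiner cover the rest. The resulting power curve converges uniformly over all panel sizes. With $n$ items, the optimal uniform rate is $(\log n)/n$ for two labels, $(\log n)^2/n$ for three, and $n^{-2/(d-1)}$ for $d\ge4$ labels.
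\end{abstract}

\section{Introduction}

A testing agency wants to know whether an automated essay grader is as good as a panel of fifteen teachers. It has 2{,}000 essays, each graded on a five-point scale by twenty teachers. An analyst uses fifteen grades to predict a sixteenth, and compares that prediction with the machine's. To be fair to the teachers, she must combine their grades as well as possible. But fifteen grades can be tallied in 3{,}876 ways, which is more than the number of essays. If the machine wins, it may be because the combining rule was poorly learned.

Resnick, Kong, Schoenebeck and Weninger \cite{rksw} built the framework for such comparisons. The \emph{power curve} gives a panel's expected score as a function of its size, and a classifier's \emph{rater equivalence} is the size at which the curve reaches the classifier's score. Their main optimality theorem concerns the \emph{Anonymous Bayesian Combiner} (ABC). Suppose that each item has $m$ labels, and fix a panel size $k<m$ and a proper scoring rule. As the number $n$ of items tends to infinity, ABC attains the maximal power score, and hence the minimal rater equivalence.

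The theorem does not tell the analyst how many items she needs, whether more labels per item would help, or whether another combiner would do better on her data. We answer these questions for cross-entropy. Let there be $d$ possible labels, and put
\begin{equation}\label{eq:params}
D=d-1,\qquad
\Lambda=\min\Big\{k,\ \log\Big(e+\frac{n}{k^{D/2}}\Big)\Big\},\qquad
L=\min\Big\{\Lambda,\ \frac{m}{m-k}\Big\}.
\end{equation}
We show that, in the worst case, the best learned combiner falls short of the maximal power score by an amount of order
\begin{equation}\label{eq:rate}
R(n,k,m)=
\begin{cases}
\dfrac{(kL)^{D/2}L+(kL)^{(D-1)/2}\Lambda}{nk}, & n\ge k^{D/2},\\[2ex]
\dfrac1k, & n<k^{D/2}.
\end{cases}
\end{equation}
The upper and lower bounds match for all $n$, $k$ and $m$, including the logarithmic factors.

The paper makes four contributions.
\begin{itemize}
\item It determines the minimax rate \eqref{eq:rate}, with a lower bound that applies to every combiner (Section~\ref{sec:rate}).
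\item It gives a guarantee for the whole power curve that does not depend on the number of raters, and translates it into rater equivalence (Section~\ref{sec:req}).
\item It shows that ABC with explicit pseudo-counts is rate optimal when $n\ge k^{D/2}$ and $m/(m-k)=O(\Lambda)$, for instance when $k\le m/2$ (Section~\ref{sec:sabc}).
\item It gives a polynomial-time combiner that attains the rate for large panels whose size is close to $m$ (Section~\ref{sec:lpc}).
\end{itemize}

\section{Related Work}

We first review guarantees for this problem and its neighbors, and then identify the sources of our techniques.

\subsection{Combining Anonymous Labels}

The model, the power curve, rater equivalence and ABC all come from \cite{rksw}, where no rate of convergence is given. With binary labels and $m=k+1$, ABC is Robbins' empirical Bayes estimator for the binomial distribution \cite{robbins}. We know of no earlier determination of the minimax rate jointly in $n$, $k$ and $m$, even for binary labels.

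When $k=m$, the distribution of the training data need not determine the best combiner. Li and Yang \cite{liyang} find the exponential order of the resulting squared error for binary labels. Like \cite{rksw}, we take $k<m$, where this obstacle is absent. Another line of work estimates the mixing distribution of a binomial mixture, in Wasserstein distance \cite{tian,vinayak} or under smoothness assumptions \cite{leekennedy}. Our combiners do not estimate it.

\subsection{Empirical Bayes Regret}

The shortfall we study is an empirical Bayes regret. Under squared error, sharp rates are known for Poisson mixtures with light-tailed priors \cite{pw,jpw}, for Gaussian mixtures with compactly supported priors \cite{chenwu}, and for Gaussian mixtures under general tail constraints, uniformly in the scale of the prior \cite{scores}. Han et al.\ \cite{han} use Poisson empirical Bayes to estimate a single distribution under Kullback--Leibler loss.

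The Gaussian result of \cite{scores} is the closest to ours, since a large panel behaves roughly like a Gaussian measurement. Two features separate the problems. Our training items can be measured more precisely than the test item, which produces the dependence on $m/(m-k)$. Also, cross-entropy is sensitive to labels with probability near zero, which produces the second term of \eqref{eq:rate}.

\subsection{Techniques}

Our analysis of the smoothed ABC uses a leave-one-out argument of the kind found in \cite{forster,mourtada}. Keeping the denominator of a Bayes rule away from zero is a familiar device \cite{jiangzhang}. Chen and Wu \cite{chenwu} control regret through polynomial approximation and the triangular form of differentiation in a weighted norm. Clipped logarithmic gradients of weighted polynomial fits on a grid appear in \cite{scores}, and our local polynomial combiner is a discrete counterpart of that design. The lower bound applies Assouad's method to orthogonal polynomial perturbations of a prior, as do \cite{pw,scores}. The eigenvalues it needs are those of the Bernstein--Durrmeyer operator \cite{derriennic,khare}.

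\section{Modeling Learned Combiners}\label{sec:model}

We work in the subjective utility model of \cite{rksw}. There are $d\ge2$ labels. Each item has a \emph{response state} $s$, a probability vector drawn independently from an unknown distribution $G$. Given $s$, the item's labels are independent with law $s$. The training data are $n$ items, or \emph{rows}, with $m$ labels each. A fresh item receives $k$ benchmark labels and one evaluation label $Y$. Unless stated otherwise, $1\le k<m$. In the notation of \cite{rksw}, $k=k_b$ and $m=k_w$. We set
\[
K=k+1,\qquad r=m-k,\qquad L_0=m/r\in(1,K].
\]
Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$.

A \emph{learned combiner} is any rule, possibly randomized, that maps the training data and the benchmark labels to a probability vector $q$. Its power score is $\pc_q(k)=\E\log q_Y$, the negative of its expected cross-entropy.

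Let $T_j=\{x\in\N^d:\sum_\ell x_\ell=j\}$ be the set of \emph{tallies} of $j$ labels, where $\N$ includes zero. The \emph{calibrated combiner} knows $G$ and outputs $p(x)=\E[s\mid x]$ on tally $x$. Its power score $\pc^*(k)$ is the largest possible.

\begin{definition}[Power Gap]
The power gap of a learned combiner, and the minimax power gap, are
\[
\Gap(q;G)=\pc^*(k)-\pc_q(k)=\E\,\KL(p\,\|\,q),\qquad
\Gap^*(n,k,m)=\inf_q\sup_G\Gap(q;G).
\]
The supremum is over all distributions of response states.
\end{definition}

Several combiners share one form. For a nonnegative function $u$ on $T_K$ and a tally $x\in T_k$, define
\begin{equation}\label{eq:pred}
u(x,\ell)=\frac{x_\ell+1}{K}\,u(x+e_\ell),\qquad
\bar u(x)=\sum_\ell u(x,\ell),\qquad
\Pred[u]_\ell(x)=\frac{u(x,\ell)}{\bar u(x)}.
\end{equation}
If $u$ is the law of the tally of $K$ exchangeable labels, then $\Pred[u]$ is the conditional law of the last label given the others.

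Let $M(z\mid s)$ be the multinomial probability of a tally $z$, and let $f(z)=\int M(z\mid s)\,dG(s)$ on $T_K$. Let $w_i\in T_m$ be the tally of row $i$, and let $H_i(z)$ be the probability that $K$ labels drawn from that row without replacement have tally $z$. Then the calibrated combiner is $\Pred[f]$, and ABC is $\Pred[\sum_{i=1}^nH_i]$. A constant function gives Laplace's rule, $\pi_\ell(x)=(x_\ell+1)/(k+d)$.

\section{Learned Combiners: Theory}

\subsection{ABC with Finitely Many Items}

For a fixed panel size, ABC converges almost surely to the calibrated combiner \cite{rksw}. This does not bound its expected cross-entropy, and the convergence is not uniform in the panel size.

\begin{claim}[ABC Fails in Finite Samples]\label{cl:abc}
If $G$ gives positive probability to states with all coordinates positive, ABC has infinite power gap for every $n$. Moreover, with binary labels, uniform $G$, $m=k+1$ and $n=k+2$, its mean squared distance from the calibrated combiner is bounded away from zero as $n\to\infty$.
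\end{claim}

\begin{proof}
With positive probability, all training and benchmark labels equal $1$ and the evaluation label is $2$. ABC then assigns probability zero to the evaluation label.

In the binary example, each row's number of positive labels is uniform on $n$ values. Suppose the panel has $j$ positive labels. With probability $2(1-2/n)^{n-1}\to2e^{-2}$, exactly one row has $j$ or $j+1$ positive labels, and ABC outputs $0$ or $1$. The calibrated output is $(j+1)/(k+2)$, and $j$ is uniform on $\{0,\dots,k\}$.
\end{proof}

\subsection{The Optimal Power Gap}\label{sec:rate}

\begin{theorem}[Minimax Power Gap]\label{thm:main}
For every $d\ge2$, $n\ge1$ and $1\le k<m$,
\[
\Gap^*(n,k,m)\asymp R(n,k,m).
\]
For fixed $d$, the upper bound is attained using a number of arithmetic operations polynomial in $n$ and $m$.
\end{theorem}

The proof combines the next two claims with the two upper bounds of Section~\ref{sec:alg}.

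\begin{claim}[Laplace's Rule Needs No Training]\label{cl:laplace}
For every $G$, $\Gap(\pi;G)\le D/K$.
\end{claim}

\begin{proof}
The argument is classical. If $X$ is the panel's tally, then $\E[s_\ell/(X_\ell+1)\mid s]\le1/K$. Knowing $s$ can only improve the optimal score. So Jensen's inequality gives
\[
\Gap(\pi;G)\le\E\,\KL(s\,\|\,\pi(X))\le\log\E\sum_\ell\frac{s_\ell^2}{\pi_\ell(X)}\le\log\frac{k+d}{K}\le\frac DK.\qedhere
\]
\end{proof}

\begin{claim}[No Combiner Does Better]\label{cl:lower}
If $n\ge k^{D/2}$, then
\[
\Gap^*(n,k,m)\gtrsim\frac{(kL)^{D/2}L}{nk}
\qquad\text{and}\qquad
\Gap^*(n,k,m)\gtrsim\frac{(kL)^{(D-1)/2}\Lambda}{nk}.
\]
\end{claim}

\begin{proofsketch}
Perturb a Dirichlet distribution by orthogonal polynomials of degree up to about $\sqrt{kL}$, with random signs that the training data cannot determine. There are about $(kL)^{D/2}$ signs, and a typical one costs $L/(nk)$. For the second bound, perturb only items that never receive label $d$, and hide them among items that receive it with probability about $\Lambda/k$. There are now about $(kL)^{(D-1)/2}$ signs, and each costs $\Lambda/(nk)$. Appendix~\ref{app:lower} gives the proof.
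\end{proofsketch}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $n<k^{D/2}$. Claim~\ref{cl:laplace} gives the upper bound. Since rows can be discarded, $\Gap^*$ is nonincreasing in $n$. So Claim~\ref{cl:lower} with $\lceil k^{D/2}\rceil$ rows gives the lower bound.

Suppose $n\ge k^{D/2}$. Claim~\ref{cl:lower} gives the lower bound. If $L_0\le\Lambda$, then $L=L_0$, and Claim~\ref{cl:sabc} gives the upper bound. Otherwise $L=\Lambda$. If also $\log(e+n)\le c_0k$, we use Claim~\ref{cl:lpc}. If not, then
\[
\log(e+n/k^{D/2})\ge\max\{1,\ c_0k-(D/2)\log k\}\gtrsim k.
\]
Hence $L_0\le K\lesssim\Lambda$, and Claim~\ref{cl:sabc} again suffices. Section~\ref{sec:time} bounds the running time.
\end{proof}

\subsection{Consequences for Rater Equivalence}\label{sec:req}

Following \cite{rksw}, we extend power scores to real panel sizes by linear interpolation. The rater equivalence of a classifier is the least size at which the curve is at least the classifier's expected score. Define
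\[
\varepsilon_n=\frac{\log(e+n)}{n}\ \ (d=2),\qquad
\varepsilon_n=\frac{\log^2(e+n)}{n}\ \ (d=3),\qquad
\varepsilon_n=n^{-2/(d-1)}\ \ (d\ge4).
\]

\begin{claim}[The Whole Power Curve Converges]\label{cl:uniform}
There are learned combiners and a constant $C=C(d)$ such that the following hold for all $n$, $m$ and $G$.
\begin{enumerate}
\item[(a)] On all of $[0,m-1]$, we have $\pc^*-C\varepsilon_n\le\pc_q\le\pc^*$. The order is optimal, since $\sup_{k<m}\Gap^*(n,k,m)\asymp\varepsilon_n$.
\item[(b)] Let a classifier have rater equivalence $x^*$ under the calibrated combiner. Suppose $\pc^*$ has slope at least $\gamma>0$ on $[x^*,x^*+C\varepsilon_n/\gamma]\subseteq[0,m-1]$. Then its rater equivalence under the learned combiners lies in that interval.
\item[(c)] Under every proper scoring rule with values in $[0,1]$, the same combiners are within $\sqrt{2C\varepsilon_n}$ of the maximal power curve on $[0,m-1]$.
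\end{enumerate}
\end{claim}

The lower bound can also be expressed as a number of raters.

\begin{claim}[Learning the Combiner Costs Raters]\label{cl:waste}
There is $c=c(d)>0$ such that, for $n\ge k^{D/2}$ and every learned combiner, some $G$ satisfies
\[
\pc_q(k)\le\pc^*\big(k-c\,(kL)^{(d+1)/2}/n\big).
\]
\end{claim}

Both claims are proved in Appendix~\ref{app:req}.

\section{Learned Combiners: Algorithms}\label{sec:alg}

\subsection{The Smoothed ABC}\label{sec:sabc}

To each tally we add a pseudo-count that bounds, up to a constant, the contribution any single row can make to it.

\begin{definition}[Smoothed ABC]
The smoothed ABC is $\Pred[a+\sum_{i=1}^nH_i]$, where
\begin{equation}\label{eq:a}
a(z)=\sqrt{K/L_0}\ \prod_{\ell=1}^d(1+z_\ell/L_0)^{-1/2},\qquad z\in T_K.
\end{equation}
\end{definition}

\begin{claim}[Power Gap of the Smoothed ABC]\label{cl:sabc}
For all $n$, $k<m$ and $G$, the smoothed ABC satisfies
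\[
\Gap(q;G)\lesssim\frac{(kL_0)^{D/2}L_0+(kL_0)^{(D-1)/2}\Lambda}{nk}.
\]
\end{claim}

\begin{proofsketch}
Treat the fresh item as one more row. The gap is at most the bias caused by the pseudo-counts plus the effect of leaving one row out. Both are controlled by a posterior variance, weighted by the pseudo-counts. This variance can be large at a single tally, but its sum over tallies nearly telescopes. The proof is in Appendix~\ref{app:sabc}.
\end{proofsketch}

\subsection{The Local Polynomial Combiner}\label{sec:lpc}

When $m$ is close to $k$, each row contributes to few tallies, and the smoothed ABC shares too little information between them. Our second combiner divides the tallies into boxes and fits a polynomial to the observed frequencies around each box. It predicts from the ratios of fitted values at neighboring tallies. Half of the data determine the box sizes, the degrees and the regression weights.

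\begin{claim}[Power Gap of the Local Polynomial Combiner]\label{cl:lpc}
There is $c_0=c_0(d)>0$ such that, if $n\ge k^{D/2}$ and $\log(e+n)\le c_0k$, the local polynomial combiner satisfies, for every $G$,
\[
\Gap(q;G)\lesssim\frac{(k\Lambda)^{D/2}\Lambda}{nk}.
\]
It uses only $k+1$ labels from each row.
\end{claim}

\begin{proofsketch}
On a typical box, $f$ is close to a polynomial of degree $O(\Lambda)$. We add a small constant to $f$, which allows the regression weights to be estimated within a constant factor. A telescoping sum shows that this costs little. A trace identity then bounds the total variance of the fitted differences. Each of about $(k/\Lambda)^{D/2}$ boxes contributes $\Lambda^{D+1}/(nk)$. Appendix~\ref{app:lpc} contains the algorithm and the proof.
\end{proofsketch}

\subsection{Running Time}\label{sec:time}

Fix $d$. After the rows are tallied and factorials are tabulated, each $H_i(z)$ takes $O(1)$ arithmetic operations. The full table of the smoothed ABC for one panel size therefore takes $O(nk^D)$ operations. We count evaluations of elementary functions as single operations.

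The local polynomial combiner examines $O(k^{D/2})$ boxes. For each, it makes one pass over the data and solves at most one least squares problem with $O(k^D)$ points and unknowns.

\section{Special Cases}

\subsection{Binary Labels}

Table~\ref{tab:binary} evaluates the rate for $d=2$. With one spare label per row, the hardest panels have about $\log n$ raters. Smaller panels have fewer tallies to learn, and larger panels depend less on $G$. Doubling the number of labels per row reduces the worst gap from order $(\log n)/n$ to order $1/n$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & $k\le\log n$ & $\log n\le k\le\log^2n$ & $\log^2n\le k\le n$ & $k>n^2$\\
\midrule
$m=k+1$ & $k/n$ & $\log^{3/2}n/(n\sqrt k)$ & $\log^{3/2}n/(n\sqrt k)$ & $1/k$\\
$m\ge2k$ & $1/n$ & $\log n/(nk)$ & $1/(n\sqrt k)$ & $1/k$\\
\bottomrule
\end{tabular}
\caption{Order of the minimax power gap for binary labels and large $n$.}
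\label{tab:binary}
\end{table}

\subsection{Five-Point Scales}

By \eqref{eq:rate}, the minimax gap is $o(1/k)$ exactly when $n/k^{D/2}\to\infty$. This is the point at which training improves on the order of Laplace's guarantee. With five labels, there are on the order of $k^4$ tallies, but the threshold is only of order $k^2$ items.

\section{Discussion}

\subsection{Limitations}

The constants depend on $d$ and have not been optimized. Those of the local polynomial combiner are large, and we have not tested either combiner on data. The rate is sharp for cross-entropy. For other bounded proper scoring rules we prove only the upper bound in Claim~\ref{cl:uniform}(c). Finally, our results concern expected scores. Estimating those scores from a finite evaluation set adds sampling error.

\subsection{Summary and Takeaways}

\begin{itemize}
\item The optimality guarantee of \cite{rksw} can be made finite-sample and uniform over panel sizes, provided that ABC is modified.
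\item Pseudo-counts suffice for the optimal rate when $n\ge k^{D/2}$ and the panel uses at most half of the labels in a row.
\item Collecting more than $2k$ labels per item improves the worst-case gap at panel size $k$ by at most a constant factor.
\end{itemize}

\appendix

\section{Notation and Preliminary Lemmas}\label{app:prelim}

We use
\[
\delta(x,y)^2=\sum_\ell(\sqrt{x_\ell}-\sqrt{y_\ell})^2,\qquad
\kappa(\alpha,\beta)=\alpha\log\frac\alpha\beta-\alpha+\beta,\qquad
\chi^2(p\,\|\,q)=\sum_\ell\frac{(p_\ell-q_\ell)^2}{q_\ell}.
\]
Recall that $\delta$ is a metric, that $\kappa(\alpha,\beta)\ge(\sqrt\alpha-\sqrt\beta)^2$, and that $\KL\le\chi^2$. We extend $M(z\mid s)$ to non-integer $z$ using the Gamma function. In the notation \eqref{eq:pred},
\[
\Pred[M(\cdot\mid s)](x)=s,\qquad \Pred[H_i](x)=(w_i-x)/r.
\]
Terms involving $\Pred[u](x)$ are omitted when $\bar u(x)=0$.

\begin{lemma}[Sampling Probabilities]\label{lem:kernel}
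Let $a$ be as in \eqref{eq:a}.
\begin{enumerate}
\item[(a)] If $z\in[0,\infty)^d$ has sum $j\ge1$, then $M(z\mid s)\lesssim\sqrt j\,\prod_\ell(z_\ell+1)^{-1/2}\,e^{-\delta(z,js)^2}$.
\item[(b)] For $z\in T_K$, we have $M(z\mid s)\lesssim a(z)e^{-\delta(z,Ks)^2}$ and $H_i(z)\lesssim a(z)$.
\item[(c)] $\sum_z a(z)\lesssim(kL_0)^{D/2}$, and $\sum_z a(z)/(L_0+z_\ell)\lesssim(kL_0)^{(D-1)/2}$ for each $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Stirling's formula gives $\Gamma(u+1)\asymp\sqrt{u+1}\,(u/e)^u$ for all $u\ge0$. Hence $M(z\mid s)\asymp\sqrt j\prod_\ell(z_\ell+1)^{-1/2}e^{-\kappa(z_\ell,js_\ell)}$.

(b) The largest coordinate of $z$ is at least $K/d\ge L_0/d$, so it satisfies $(z_\ell+1)^{-1/2}\lesssim(L_0+z_\ell)^{-1/2}$. The others satisfy $(z_\ell+1)^{-1/2}\le(1+z_\ell/L_0)^{-1/2}$. The first bound now follows from (a).

For the second, put $\tau=K/(m+1)$, so that $1/(2L_0)\le1-\tau\le1/L_0$. In terms of binomial probabilities,
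\[
H_i(z)=\frac{\prod_\ell\mathrm{Bin}(z_\ell;w_{i\ell},\tau)}{\mathrm{Bin}(K;m,\tau)}.
\]
The largest atom of a binomial law with variance $\sigma^2$ has order $(1+\sigma^2)^{-1/2}$. Since $K$ is a mode of $\mathrm{Bin}(m,\tau)$ and $K\ge L_0$, the denominator is $\gtrsim(K/L_0)^{-1/2}$. If $z_\ell\le2w_{i\ell}\tau$, the same fact bounds the $\ell$th factor by a constant times $(1+z_\ell/L_0)^{-1/2}$. Otherwise $z_\ell\ge1$, and Chebyshev's inequality bounds it by $2/z_\ell$, which is also enough.

(c) Split the sum according to which coordinate is largest. That coordinate's factor cancels $\sqrt{K/L_0}$ up to a constant. For the remaining coordinates, use
\[
\sum_{y=0}^K(1+y/L_0)^{-1/2}\lesssim\sqrt{KL_0},\qquad
\sum_{y\ge0}\frac{(1+y/L_0)^{-1/2}}{L_0+y}\lesssim1.
\]
If $\ell$ is itself the largest coordinate, use $1/(L_0+z_\ell)\lesssim(KL_0)^{-1/2}$.
\end{proof}

\begin{lemma}[Cost of Pseudo-Counts]\label{lem:pseudo}
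Let $a$ be any positive function on $T_K$. Let $U=\int u_\theta\,d\mu(\theta)$ be a finite-valued mixture of nonnegative functions on $T_K$, and let $F=a+U$. For $x\in T_k$, put
\[
Q(x)=\bar a(x)\sum_\ell\int\frac{u_\theta(x+e_\ell)}{F(x+e_\ell)}\big(\Pred[u_\theta]_\ell(x)-\Pred[a]_\ell(x)\big)\,d\mu(\theta).
\]
Then, at every $x$,
\[
\bar a\int\frac{\bar u_\theta}{\bar F}\,\chi^2(\Pred[u_\theta]\,\|\,\Pred[F])\,d\mu\le Q
\qquad\text{and}\qquad
\bar U\,\KL(\Pred[U]\,\|\,\Pred[F])\le Q.
\]
\end{lemma}

\begin{proof}
Every nonnegative $u$ satisfies
\[
\frac{\bar u}{\bar F}\,\chi^2(\Pred[u]\,\|\,\Pred[F])=\sum_\ell\frac{u(x+e_\ell)}{F(x+e_\ell)}\,\Pred[u]_\ell-\frac{\bar u}{\bar F}.
\]
Integrate this identity over $u=u_\theta$ and add the identity for $u=a$. Since $a/F=1-U/F$, we obtain
\[
\int\frac{\bar u_\theta}{\bar F}\,\chi^2(\Pred[u_\theta]\,\|\,\Pred[F])\,d\mu+\frac{\bar a}{\bar F}\,\chi^2(\Pred[a]\,\|\,\Pred[F])=\frac Q{\bar a}.
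\]
This proves the first bound. Write $X=\chi^2(\Pred[U]\,\|\,\Pred[F])$. By convexity, the integral is at least $\bar UX/\bar F$. Since $\bar a(\Pred[a]-\Pred[F])=-\bar U(\Pred[U]-\Pred[F])$, the second term equals $\bar U^2X/(\bar a\bar F)$. Hence $Q\ge\bar UX$, which proves the second bound.
\end{proof}

\section{Proof of Claim~\ref{cl:sabc}}\label{app:sabc}

\paragraph{Leaving one row out.}
Extend the fresh item to $m$ labels and call it row $0$. Given $w_0$, the panel's tally and the evaluation label have joint law $H_0(x,\ell)$. Put $U=\sum_{i=0}^nH_i$, $F=a+U$ and $F_i=F-H_i$. The smoothed ABC is $\Pred[F_0]$. Since the rows are exchangeable,
\[
(n+1)\Gap=\E\sum_{i=0}^n\sum_{x,\ell}H_i(x,\ell)\log\frac{p_\ell(x)}{\Pred[F_i]_\ell(x)}.
\]
Replacing $p$ by $\Pred[U]$ can only increase the sum, because $\Pred[U]$ maximizes $\sum_\ell U(x,\ell)\log p_\ell$. Therefore
\begin{equation}\label{eq:loo}
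(n+1)\Gap\le\E\sum_x\Big[\bar U\,\KL(\Pred[U]\,\|\,\Pred[F])+\sum_i\sum_\ell H_i(x,\ell)\log\frac{\Pred[F]_\ell}{\Pred[F_i]_\ell}\Big].
\end{equation}

Fix $i$ and $x$. Let $h_\ell=H_i(x,\ell)/F(x,\ell)$ and $\bar h=\bar H_i/\bar F=\sum_\ell\Pred[F]_\ell h_\ell$. By Lemma~\ref{lem:kernel}(b), these numbers lie in $[0,1-c]$ for some $c=c(d)>0$. On that interval, $\phi(h)=-h\log(1-h)$ has a bounded second derivative. The innermost sum in \eqref{eq:loo} equals
\begin{align*}
\bar F\Big[\sum_\ell\Pred[F]_\ell\,\phi(h_\ell)-\phi(\bar h)\Big]
&\lesssim\bar F\sum_\ell\Pred[F]_\ell(h_\ell-\bar h)^2\\
&=\frac{\bar H_i^2}{\bar F}\,\chi^2(\Pred[H_i]\,\|\,\Pred[F])
\lesssim\bar a\,\frac{\bar H_i}{\bar F}\,\chi^2(\Pred[H_i]\,\|\,\Pred[F]).
\end{align*}
Lemma~\ref{lem:pseudo}, applied to the functions $H_0,\dots,H_n$, now gives $(n+1)\Gap\lesssim\E\sum_xQ(x)$.

\paragraph{Summing by parts.}
Group the terms of $\sum_xQ(x)$ by $z=x+e_\ell$, and put $b_{i\ell}=(w_{i\ell}-z_\ell+1)/r$. Since $\sum_{\ell:z_\ell\ge1}a(z-e_\ell,\ell)=a(z)$,
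\begin{equation}\label{eq:parts}
\sum_xQ(x)=\sum_{z\in T_K}\sum_i\frac{H_i(z)}{F(z)}\Big[\sum_{\ell:z_\ell\ge1}\bar a(z-e_\ell)\,b_{i\ell}-a(z)\Big].
\end{equation}
When $H_i(z)>0$, the $b_{i\ell}$ are positive and sum to $1+D/r$. By \eqref{eq:a}, $a(z-e_\ell+e_j)\le a(z)(1+1/(L_0+z_\ell))$ for every $j$. Since $L_0+z_\ell\le2K$, it follows that
\[
\bar a(z-e_\ell)\le a(z)\Big(1+\frac DK\Big)\Big(1+\frac1{L_0+z_\ell}\Big)\le a(z)\Big(1+\frac C{L_0+z_\ell}\Big).
\]
So the bracket in \eqref{eq:parts} is at most $a(z)\big[D/r+C\sum_\ell b_{i\ell}/(L_0+z_\ell)\big]$.

\paragraph{Taking expectations.}
Fix $z$ and omit it from the notation. We have $F\ge F_i$, and $F_i$ is independent of row $i$. Its mean is $a+nf$, its variance is $\lesssim anf$, and it is always at least $a$. By Chebyshev's inequality, it is below half its mean with probability $\lesssim a/(a+nf)$. Hence $\E[1/F_i]\lesssim1/(a+nf)$.

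Given that $K$ labels of a row have tally $z$, each of its other $r-1$ labels has law $p(z)$. So $\E[H_ib_{i\ell}]\le f\,(p_\ell(z)+1/r)$. We conclude that
\begin{equation}\label{eq:afterparts}
(n+1)\Gap\lesssim\sum_za(z)\Big[\frac1r+\sum_\ell\frac1{L_0+z_\ell}\cdot\frac{nf(z)p_\ell(z)}{a(z)+nf(z)}\Big].
\end{equation}

The last numerator is $n\int s_\ell M(z\mid s)\,dG$. If $\delta(z,Ks)^2\le\log(nK)$, then $Ks_\ell\le2z_\ell+2\log(nK)$. Otherwise $nM(z\mid s)\lesssim a(z)/K$, by Lemma~\ref{lem:kernel}(b). The last fraction in \eqref{eq:afterparts} is also at most $1$. It is therefore $\lesssim(z_\ell+\Lambda')/K$, where $\Lambda'=\min\{K,\log(nK)\}$.

Using $1/r\le L_0/K$ and Lemma~\ref{lem:kernel}(c), we get
\[
(n+1)\Gap\lesssim\frac{(kL_0)^{D/2}L_0+(kL_0)^{(D-1)/2}\Lambda'}{K}.
\]
Finally, $\Lambda'\lesssim\Lambda+\log K\lesssim\Lambda+\sqrt k$, and the first term absorbs the contribution of $\sqrt k$. \qed

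\section{Algorithm and Proof for Section~\ref{sec:lpc}}\label{app:lpc}

The construction uses large integers $t_0\ge128$ and $A$, and a small $c_0>0$. They are chosen in that order and depend only on $d$. The constants $C_1,\dots,C_4$ below, and all constants written $C$ or $c$ in exponents, do not depend on $A$. The hypotheses of Claim~\ref{cl:lpc} imply that $k\ge1/c_0$, that $n\ge2$, and that $\Lambda=\log(e+n/k^{D/2})$.

\subsection{The Algorithm}

Keep the first $K$ labels of each row, so that now $w_i\in T_K$. Form disjoint \emph{pilot} and \emph{main} samples of $n'=\lfloor n/2\rfloor$ rows each.

The \emph{pivot} of a tally $x\in T_k$ is its first most frequent label, written $*$. The index $b$ ranges over the other labels. Given a pivot and $y=(y_b)_b$, let $x(y)$ and $z(y)$ be the vectors with these coordinates and with sums $k$ and $K$. Thus $x(y)+e_*=z(y)$ and $x(y)+e_b=z(y+e_b)$. We regard functions on $T_K$ as functions of $y$.

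The \emph{levels} are the integers $\lambda=2^j\lceil2\Lambda\rceil$, $j\ge0$, up to the first that is at least $\log n$. They satisfy $\lambda\le3c_0k$. For a pivot, a level and $t\in\N^D$, define a \emph{box} and its enlargement by
\[
B=\N^D\cap\prod_b\big[t_b^2\lambda,\ (t_b+1)^2\lambda\big),\qquad
B^+=\N^D\cap\prod_b\big[\max(t_b-1,0)^2\lambda,\ (t_b+2)^2\lambda\big).
\]
We consider only boxes that contain the coordinates of a tally with that pivot. Put
\[
z_B=z\big((t_b^2\lambda)_b\big),\qquad v=\prod_b(2t_b+1),\qquad\rho=\frac{A\lambda}{n'v},\qquad J=A\lambda.
\]
Note that $|B|=v\lambda^D$. Call coordinate $b$ \emph{wide} if $t_b\ge t_0$, and \emph{narrow} otherwise.

\begin{enumerate}
\item \textbf{Choose a box.} Let $Z_B=\sum_{i\in\text{pilot}}e^{-\delta(w_i,z_B)^2/8}$, and call $B$ \emph{light} if $Z_B\le e^\lambda$. A tally \emph{uses} the light box of lowest level that has its pivot and contains it. Every box at the top level is light.

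\item \textbf{Estimate weights.} Partition $B^+$ into product \emph{cells}. In a wide coordinate, use $3\lambda$ consecutive blocks of length $2t_b+1$. In a narrow coordinate, use single points. On each cell, set
\[
\omega=\rho+\frac{\text{number of pilot rows in the cell}}{n'\cdot\text{size of the cell}}.
\]

\item \textbf{Fit.} Let $V$ be the space of functions on $B^+$ given by polynomials of degree at most $J$ in each coordinate. Let $\Pi$ be the orthogonal projection onto $V$ for the squared norm $\sum_{B^+}u^2/\omega$. Set $\hat F=\rho+\Pi\hat f$, where $\hat f$ gives the relative frequencies in the main sample.

\item \textbf{Predict.} For $y\in B$, let $\hat R_b$ be the point closest to $\hat F(y+e_b)/\hat F(y)$ in the interval
\[
I_b=\Big[1-\frac{t_0}{2t_b},\ 1+\frac{t_0}{2t_b}\Big]\ \ (b\text{ wide}),\qquad
I_b=\frac{\omega(y+e_b)}{\omega(y)}\cdot\Big[\frac1A,\ A\Big]\ \ (b\text{ narrow}).
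\]
If $\hat F(y)\le0$, take the midpoint. Output the probability vector $q^B$ that is proportional to $z_*(y)$ on the pivot and to $(y_b+1)\hat R_b$ on label $b$.
\end{enumerate}

Let $\Gap_B=\sum_{y\in B}\bar f\,\KL(p\,\|\,q^B)$, with each term evaluated at $x(y)$. The power gap is at most $\E\sum_{B\text{ used}}\Gap_B$.

Until Section~\ref{app:sum} we fix a box. We write
\[
F=f+\rho,\qquad R_b(y)=\frac{F(y+e_b)}{F(y)},\qquad\Delta_bu(y)=u(y+e_b)-u(y).
\]

\subsection{Regularity on a Box}

Let $\Omega=\{y\in[0,\infty)^D:|y_b-t_b^2\lambda|\le32(t_b+1)\lambda\text{ for all }b\}$. This set contains $B^+$. The pivot coordinate of $z_B$ is at least $K/d$, and $(t_b+1)\lambda\le2\sqrt{K\lambda}$. So, for small $c_0$, every $y\in\Omega$ and $z=z(y)$ satisfy
\begin{equation}\label{eq:geom}
z_*\ge\frac K{2d},\qquad\delta(z,z_B)^2\lesssim\lambda,\qquad y_b+1\lesssim(t_b+1)^2\lambda,\qquad y_b\ge\frac{t_b^2\lambda}2\ \text{ if }t_b\ge128.
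\end{equation}
Write $\delta_z=\delta(z,Ks)$. Lemma~\ref{lem:kernel}(a) gives $M(z\mid s)\lesssim v^{-1}e^{-\delta_z^2}$. Define
\[
\mu_B=n'\int e^{-\delta(Ks,z_B)^2/4}\,dG(s).
\]
Since $\delta(Ks,z_B)^2\le2\delta_z^2+2\delta(z,z_B)^2$, we have on $\Omega$
\begin{equation}\label{eq:tail}
\int e^{\delta_z^2/2}M(z\mid s)\,dG\le e^{C\lambda}\frac{\mu_B}{n'v}.
\end{equation}

Call $B$ \emph{moderate} if $\mu_B\le2e^{\lambda+d/4}$. This property depends on $G$ and not on the data. For a moderate box, the right side of \eqref{eq:tail} is at most $e^{C_1\lambda}\rho$. Hence
\begin{equation}\label{eq:moment}
\int_{\delta_z^2>4C_1\lambda}e^{\delta_z^2/4}M(z\mid s)\,dG\le\rho,\qquad
\int(1+\delta_z)^jM(z\mid s)\,dG\lesssim\lambda^{j/2}F(y)\quad(j=1,2).
\end{equation}
None of the constants so far depends on $t_0$ or $A$.

\begin{lemma}[Neighboring Tallies]\label{lem:ratio}
Let $B$ be moderate and let $y,y+e_b\in B^+$. If $b$ is wide, then $|R_b-1|\le t_0/(2t_b)\le1/2$. If $b$ is narrow, then $(y_b+1)R_b\lesssim\lambda$.
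\end{lemma}

\begin{proof}
Let $M$ and $M'$ be the multinomial probabilities of $z=z(y)$ and $z'=z(y+e_b)$. They satisfy $(y_b+1)s_*M'=z_*s_bM$. We claim that
\[
|M'-M|\lesssim\frac{1+\delta_z}{\sqrt{y_b+1}}\,(M+M').
\]
This is trivial unless the fraction is smaller than a small constant. In that case, use
\[
|\sqrt{Ks_b}-\sqrt{y_b+1}|\le1+\delta_z,\qquad|\sqrt{Ks_*}-\sqrt{z_*}|\le\delta_z,\qquad z_*\gtrsim y_b+1.
\]
These show that $Ks_b/(y_b+1)$ and $z_*/(Ks_*)$ both differ from $1$ by at most a constant times the fraction. Their product is $M'/M$, so the claim follows.

Suppose $b$ is wide. Integrate the claim, using $\delta_z\le\delta_{z'}+\sqrt2$, \eqref{eq:geom} and \eqref{eq:moment}. This gives $|R_b-1|\le C_2(1+R_b)/t_b$, with $C_2$ independent of $t_0$. If $t_0\ge8C_2$, then $R_b\le3$, and the first assertion follows.

Suppose $b$ is narrow, so that $y_b+1\lesssim\lambda$. States with $\delta_{z'}^2\le4C_1\lambda$ have $Ks_b\lesssim\lambda$ and $s_*\gtrsim1$. For them, $(y_b+1)M'\lesssim\lambda M$. The other states contribute at most $\rho$ to $f(y+e_b)$, by \eqref{eq:moment}. Thus $(y_b+1)F(y+e_b)\lesssim\lambda F(y)$.
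\end{proof}

Call the pilot \emph{accurate} for $B$ if, on every cell, $\omega$ is between $1/2$ and $3/2$ times the average of $F$. There are $O(\lambda^D)$ cells, each of size at least $v/(2t_0+1)^D$. So each cell has $n'\sum_{\text{cell}}F\ge A\lambda/(2t_0+1)^D$. Bernstein's inequality for the cell counts gives
\begin{equation}\label{eq:accurate}
\Pr[\text{the pilot is not accurate}]\lesssim\lambda^De^{-cA\lambda}.
\end{equation}

Suppose $B$ is moderate and the pilot is accurate. By Lemma~\ref{lem:ratio}, $F$ varies by a bounded factor on each cell. Hence $F/C_3\le\omega\le C_3F$ on $B^+$. Taking $A\ge C_3^2$, we get $R_b\in I_b$ and $\hat R_b\asymp R_b$ for every $b$.

\subsection{Three Estimates for a Moderate Box}

\begin{lemma}[Cost of Adding $\rho$]\label{lem:floor}
If $B$ is moderate, then $\sum_{y\in B}\bar f\,\KL(p\,\|\,\Pred[F])\lesssim\lambda^{D+1}/(nK)$.
\end{lemma}

\begin{proof}
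Apply Lemma~\ref{lem:pseudo} with $a\equiv\rho$, $u_s=M(\cdot\mid s)$ and $\mu=G$. For $z=z(y)$, define
\[
\psi_\ell(y)=\frac1{F(y)}\int\big((k+d)s_\ell-z_\ell\big)M(z\mid s)\,dG.
\]
Then $\sum_\ell\psi_\ell=Df/F\le D$, so
\[
Q(x(y))=\frac\rho K\Big[\psi_*(y)+\sum_b\psi_b(y+e_b)\Big]\le\frac\rho K\Big[D+\sum_b\Delta_b\psi_b(y)\Big].
\]
We have $|(k+d)s_b-y_b|\le D+\delta_z^2+2\delta_z\sqrt{y_b}$. By \eqref{eq:geom} and \eqref{eq:moment}, $|\psi_b|\lesssim(t_b+1)\lambda$ on $B^+$. Each line of $B$ in direction $b$ has $(2t_b+1)\lambda$ points, and $\Delta_b\psi_b$ telescopes along it. Hence $\sum_BQ\lesssim\rho|B|/K\lesssim\lambda^{D+1}/(nK)$.
\end{proof}

\begin{lemma}[Polynomial Approximation]\label{lem:approx}
If $B$ is moderate, there is a function $\epsilon$ on $B^+$ with $f-\epsilon\in V$ and $|\epsilon|\le e^{-\lambda}\rho$, such that $|\Delta_b\epsilon|\le e^{-\lambda}\rho/t_b$ on $B$ for every wide $b$.
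\end{lemma}

\begin{proof}
Fix the narrow coordinates. Continue $f$ analytically in the wide coordinates to the complex polydisc $|y_b-t_b^2\lambda|\le32t_b\lambda$. The real parts of its points lie in $\Omega$. For $u>0$ and real $\eta$, the product formula for the Gamma function gives
\[
\frac{\Gamma(u+1)^2}{|\Gamma(u+1+i\eta)|^2}=\prod_{j\ge1}\Big(1+\frac{\eta^2}{(u+j)^2}\Big)\le e^{\eta^2/u}.
\]
By \eqref{eq:geom}, $\eta^2/u\lesssim\lambda$ in each wide coordinate. The same holds in the pivot coordinate, where $|\eta|\lesssim\sqrt{K\lambda}$. Thus $|M(z(y)\mid s)|\le e^{C\lambda}M(z(\operatorname{Re}y)\mid s)$. Both sides vanish if $s$ is zero in one of these coordinates. By \eqref{eq:tail}, and after increasing $C$, we have $|f|\le e^{C\lambda}\rho$ on the polydisc.

Truncate the Taylor series about the center at degree $J$ in each wide coordinate, and let $\epsilon$ be the remainder. On the polydisc with half the radii, Cauchy's estimates give $|\epsilon|\le D2^D2^{-J}e^{C\lambda}\rho$. For large $A$, this is at most $e^{-\lambda}\rho$. The set $B^+$ lies within a quarter of the radii. There, Cauchy's estimate gives $|\partial_b\epsilon|\le e^{-\lambda}\rho/(8t_b\lambda)$.

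The Taylor coefficients depend on the narrow coordinates. For $A\ge6t_0+3$, each narrow coordinate takes at most $J$ values. So this dependence is polynomial of degree at most $J$ in each, and $f-\epsilon\in V$.
\end{proof}

\begin{lemma}[Trace Bound]\label{lem:trace}
Let $B$ be moderate, and let $(g_j)$ be an orthonormal basis of $V$ for the squared norm $\sum_{B^+}u^2/F$. For every wide $b$,
\[
\sum_j\sum_{y\in B}\frac{(\Delta_bg_j(y))^2}{F(y)}\lesssim\frac{\lambda^D}{t_b^2}.
\]
\end{lemma}

\begin{proof}
Let $\{\alpha,\dots,\beta\}$ be the side of $B^+$ in direction $b$, and put $W(u)=(u+1-\alpha)(\beta-u)$. Define
\[
(\mathcal Dg)(y)=W(y_b-1)\,\Delta_bg(y-e_b)-W(y_b)\,\Delta_bg(y).
\]
Since $W(\alpha-1)=W(\beta)=0$, this operator uses only values on $B^+$. It maps $y_b^i$ to $i(i+1)y_b^i$ plus terms of lower degree. So it preserves $V$, and its trace on $V$ is at most $J(J+1)\dim V\lesssim\lambda^{D+2}$.

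Now compute the same trace in the basis $(g_j)$, and sum by parts. With $y$ ranging over points such that $y,y+e_b\in B^+$,
\begin{align*}
\operatorname{tr}\mathcal D|_V
&=\sum_j\sum_yW(y_b)\,\Delta_b(g_j/F)\,\Delta_bg_j\\
&=\sum_j\sum_yW(y_b)\,\frac{(\Delta_bg_j-(R_b-1)g_j)\,\Delta_bg_j}{R_bF}\\
&\ge\sum_j\sum_yW(y_b)\,\frac{(\Delta_bg_j)^2-(R_b-1)^2g_j^2}{2R_bF}.
\end{align*}
We have $0\le W\lesssim t_b^2\lambda^2$. By Lemma~\ref{lem:ratio}, the subtracted terms total $\lesssim\lambda^2\dim V\lesssim\lambda^{D+2}$. On $B$ we have $W(y_b)\gtrsim t_b^2\lambda^2$ and $R_b\le3/2$. The bound follows.
\end{proof}

\subsection{The Gap on One Box}

For $\beta,\gamma>0$, direct expansion gives
\[
2\kappa(\alpha,\beta)+(\beta-\gamma)^2/\gamma-\kappa(\alpha,\gamma)=\kappa(\alpha,\beta^2/\gamma)\ge0.
\]
Also, $\KL(p\,\|\,q)\le\sum_\ell\kappa(p_\ell,cq_\ell)$ for every $c>0$. Let $p'$ be a probability vector proportional to $z_*$ on the pivot and to $(y_b+1)R'_b$ on label $b$, where $R'_b>0$. Choosing $c$ so that $cq^B_*=p'_*$, we obtain
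\begin{equation}\label{eq:compare}
\KL(p\,\|\,q^B)\le2\,\KL(p\,\|\,p')+\frac{p'_*}{z_*}\sum_b(y_b+1)\frac{(R'_b-\hat R_b)^2}{\hat R_b}.
\end{equation}

\begin{lemma}[Typical Boxes]\label{lem:good}
If $B$ is moderate and the pilot is accurate, then $\E[\Gap_B\mid\text{pilot}]\lesssim\lambda^{D+1}/(nK)$.
\end{lemma}

\begin{proof}
All expectations here are conditional on the pilot. The fitting error is $h=\hat F-F=u-\epsilon$, where $u=\Pi(\hat f-f)+\Pi\epsilon\in V$. Since $|B^+|\rho e^{-2\lambda}\lesssim1/n$, Lemma~\ref{lem:approx} gives
\begin{equation}\label{eq:bias}
\sum_{B^+}\frac{\epsilon^2}F\lesssim\frac1n,\qquad t_b^2\sum_B\frac{(\Delta_b\epsilon)^2}F\lesssim\frac1n\quad(b\text{ wide}).
\end{equation}

Let $\xi$ be a linear functional on $V$, and let $g\in V$ represent it for the weight $1/\omega$. Then $\xi(u)=\sum_{B^+}(\hat f-f+\epsilon)g/\omega$. Using the variance of a sample mean, Cauchy--Schwarz and $\omega\asymp F$,
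\[
\E\,\xi(u)^2\le\frac1{n'}\sum_{B^+}\frac{fg^2}{\omega^2}+\Big(\sum_{B^+}\frac{\epsilon^2}\omega\Big)\sum_{B^+}\frac{g^2}\omega
\lesssim\frac1n\sum_{B^+}\frac{g^2}\omega\asymp\frac1n\sum_j\xi(g_j)^2.
\]
The last step compares the squared dual norms of $\xi$ for the equivalent weights $1/\omega$ and $1/F$. Apply this to point evaluations and to differences. With Lemma~\ref{lem:trace} and \eqref{eq:bias}, it gives
\begin{equation}\label{eq:error}
\E\sum_{B^+}\frac{h^2}F\lesssim\frac{\lambda^D}n,\qquad t_b^2\,\E\sum_B\frac{(\Delta_bh)^2}F\lesssim\frac{\lambda^D}n\quad(b\text{ wide}).
\end{equation}

Next, for $y\in B$,
\[
|\hat R_b-R_b|\le\frac2{F(y)}\Big(|h(y+e_b)-R_bh(y)|+|I_b|\,|h(y)|\Big).
\]
Indeed, if $|h(y)|\le F(y)/2$, the first term bounds the error before clipping. Otherwise the second term exceeds the length $|I_b|$, and both ratios lie in $I_b$. We have $|I_b|\lesssim1/t_b$ for wide $b$ and $|I_b|\lesssim R_b$ for narrow $b$. By \eqref{eq:geom} and Lemma~\ref{lem:ratio},
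\[
F(y)(y_b+1)\frac{(R_b-\hat R_b)^2}{\hat R_b}\lesssim
\begin{cases}
\lambda\big(t_b^2(\Delta_bh(y))^2+h(y)^2\big)/F(y),& b\text{ wide},\\[.5ex]
\lambda\big(h(y+e_b)^2/F(y+e_b)+h(y)^2/F(y)\big),& b\text{ narrow}.
\end{cases}
\]
Apply \eqref{eq:compare} with $p'=\Pred[F]$. For this choice, $R'_b=R_b$ and $\bar fp'_*/z_*\le F(y)/K$. Summing over $B$, Lemma~\ref{lem:floor} and \eqref{eq:error} give the result.
\end{proof}

\begin{lemma}[Exceptional Boxes]\label{lem:bad}
Let $\mathcal E$ be the event that $B$ is light, and that either $B$ is not moderate or the pilot is not accurate. Then $\E[\Gap_B\mathbf 1_{\mathcal E}]\lesssim1/(nK)$.
\end{lemma}

\begin{proof}
Suppose $B$ is light. By \eqref{eq:geom}, $B^+$ contains at most $e^{C\lambda}$ pilot rows. So $\rho\le\omega\le e^{C\lambda}\rho$, after increasing $C$. The definition of $I_b$ then gives $(y_b+1)(1-\hat R_b)^2/\hat R_b\lesssim e^{C\lambda}$ for every $b$. Apply \eqref{eq:compare} with $p'=\pi$, for which $R'_b=1$. By convexity of $\KL$,
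\[
\Gap_B\lesssim\sum_{y\in B}\int M(x\mid s)\Big(\chi^2(s\,\|\,\pi(x))+\frac{e^{C\lambda}}K\Big)dG,\qquad x=x(y).
\]

Write $\delta_x=\delta(x,ks)$. We have $|ks_\ell-x_\ell|\le\delta_x^2+2\delta_x\sqrt{x_\ell}$ and $|\pi_\ell-x_\ell/k|\le d/k$. Hence $\chi^2(s\,\|\,\pi)\lesssim(1+\delta_x)^4/K$. Also, $M(x\mid s)\lesssim v^{-1}e^{-\delta_x^2}$ and $\delta(Ks,z_B)\le\delta_x+C\sqrt\lambda$. The argument for \eqref{eq:tail}, with $|B|=v\lambda^D$, shows that every light box satisfies
\begin{equation}\label{eq:crude}
\Gap_B\lesssim e^{C_4\lambda}\mu_B/(nK).
\end{equation}

If $B$ is moderate, multiply \eqref{eq:crude} by \eqref{eq:accurate}. For large $A$, the product is $\lesssim1/(nK)$.

Suppose $B$ is not moderate. We have $\E[\delta(w_i,Ks)^2\mid s]\le d$, because $(\sqrt w-\sqrt\mu)^2\le(w-\mu)^2/\mu$. Jensen's inequality and the triangle inequality give $\E Z_B\ge e^{-d/4}\mu_B>2e^\lambda$. The summands of $Z_B$ are independent and lie in $[0,1]$. By Chernoff's bound, $B$ is light with probability at most $e^{-c\mu_B}$. Finally, $e^{C_4\lambda}\mu_Be^{-c\mu_B}\le\mu_B^{C_4+1}e^{-c\mu_B}\lesssim1$.
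\end{proof}

\subsection{Proof of Claim~\ref{cl:lpc}}\label{app:sum}

The pilot determines which boxes are used, and used boxes are light. Writing $\lambda_B$ for the level of $B$, Lemmas~\ref{lem:good} and~\ref{lem:bad} give
\[
nK\cdot\Gap\lesssim\#\{\text{boxes}\}+\E\sum_{B\text{ used}}\lambda_B^{D+1}.
\]
Level $\lambda$ has $\lesssim(K/\lambda)^{D/2}$ boxes. So there are $\lesssim k^{D/2}$ boxes in all, and the lowest level contributes $\lesssim k^{D/2}\Lambda^{D/2+1}$ to the sum.

A used box of level $2\lambda$ meets a box of level $\lambda$, with the same pivot, that is not light. Each box of level $\lambda$ meets at most $2^D$ such boxes of level $2\lambda$. For any row $w$,
\[
\sum_{B\text{ of level }\lambda}e^{-\delta(w,z_B)^2/8}\le\sum_{\text{pivots}}\ \prod_b\sum_{t\ge0}e^{-(\sqrt{w_b}-t\sqrt\lambda)^2/8}\lesssim1.
\]
Thus $\sum_BZ_B\lesssim n$ at each level, and $\lesssim ne^{-\lambda}$ boxes of level $\lambda$ fail to be light. The higher levels therefore contribute
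\[
\lesssim\sum_{\lambda\ge2\Lambda}ne^{-\lambda}\lambda^{D+1}\lesssim ne^{-\Lambda}\le k^{D/2}.
\]
This proves the claim. \qed

\section{Proof of Claim~\ref{cl:lower}}\label{app:lower}

We prove the two bounds together. In the \emph{interior case}, which gives the first bound, let $d'=d$ and $\zeta=1$. In the \emph{boundary case}, let $d'=d-1$, $\theta=\Lambda/(4k)\le1/4$ and $\zeta=(1-\theta)^k\ge e^{-\Lambda/2}$. Put $\tilde n=\zeta n$. Since $e^\Lambda\le4n/k^{D/2}$, both cases have
\begin{equation}\label{eq:ntilde}
\tilde n\ge k^{D/2}e^{\Lambda/2}/4.
\end{equation}

\subsection{Orthogonal Polynomials}

Let $\nu$ be the Dirichlet$(\frac12,\dots,\frac12)$ distribution on $d'$ labels, and let $\alpha=d'/2$. Under a reference law $P_0$, draw $S\sim\nu$ and then labels $Y_1,Y_2,\dots$ from $S$. Norms are in $L^2(P_0)$. Write $E_tv=\E_0[v(S)\mid Y_1,\dots,Y_t]$. If $d'=1$, then $\nu$ is a point mass, and only degree $j=0$ occurs below.

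By the formulas for Dirichlet and multinomial moments, $E_t^*E_t$ maps a monomial of degree $j$ to $\beta_{j,t}$ times itself plus terms of lower degree, where
\[
\beta_{j,t}=\prod_{i=0}^{j-1}\frac{t-i}{t+\alpha+i}.
\]
The operator is self-adjoint. It therefore acts as multiplication by $\beta_{j,t}$ on the polynomials of degree $j$ that are orthogonal to all lower degrees. Direct calculation gives
\[
\beta_{j,t}=(1-\gamma_{j,t})\,\beta_{j,t+1},\qquad\gamma_{j,t}=\frac{j(j+\alpha-1)}{(t+1)(t+\alpha)}.
\]

Set $J=\max\{1,\lfloor\sqrt{kL/(8d)}\rfloor\}$. Then $J\le K/2$, $J^2\asymp kL$ and $dJ^2/k\le d+L/8$. For $j\le J$ and $t\ge k$, we have $\gamma_{j,t}\le\min\{1/2,\ \alpha j^2/(t(t+1))\}$. Since $1-\gamma\ge e^{-2\gamma}$ on $[0,1/2]$,
\[
\beta_{j,k}/\beta_{j,t}\ge\exp\big(-dJ^2(1/k-1/t)\big).
\]
Take $t=m$ and use $L\le m/r$. Then let $t\to\infty$ and use $L\le\Lambda$. For $j\le J$, we get
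\begin{equation}\label{eq:beta}
\beta_{j,m}\ge\beta_{j,K}\ge\beta_{j,k}\gtrsim\beta_{j,m},\qquad\beta_{j,k}\ge\beta_*:=e^{-d-\Lambda/8}.
\end{equation}

Let $\varphi_1,\dots,\varphi_N$ be an orthonormal basis of the polynomials of degree at most $J$, where $\varphi_i$ has degree $j_i$ and is orthogonal to lower degrees. Then $N\asymp J^{d'-1}$, and
\begin{equation}\label{eq:christoffel}
\sup_s\sum_i\varphi_i(s)^2\lesssim J^{d'-1}.
\end{equation}
For $d'\ge2$, this follows by writing $S=(\Theta_1^2,\dots,\Theta_{d'}^2)$ with $\Theta$ uniform on the unit sphere. The $\varphi_i$ become orthonormal elements of the space of spherical polynomials of degree at most $2J$. That space is rotation invariant. So the sum of squares of a full orthonormal basis is constant and equals the dimension, which is $O(J^{d'-1})$.

Let $\cT=E_K-E_k$ in the interior case, and $\cT=E_k$ in the boundary case. In both, the functions $\cT\varphi_i$ are orthogonal. In the boundary case, $\|\cT\varphi_i\|^2=\beta_{j_i,k}$ and $\|\cT\|\le1$. In the interior case, $\cT^*\cT=E_K^*E_K-E_k^*E_k$. Since polynomials are dense,
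\[
\|\cT\varphi_i\|^2=\beta_{j_i,K}\,\gamma_{j_i,k},\qquad
\|\cT\|^2=\sup_j\beta_{j,K}\gamma_{j,k}\lesssim\sup_j\frac{j^2}{k^2}e^{-j(j-1)/(2K)}\lesssim\frac1k.
\]

\subsection{The Hard Distributions}

Let $c_1\in(0,1]$ be a small constant. No implied constant in this subsection depends on it. For independent uniform signs $\sigma_i$, put
\[
\epsilon_i^2=\frac{c_1}{\tilde n\,\beta_{j_i,m}},\qquad v=\sum_i\sigma_i\epsilon_i\varphi_i,\qquad\cS=\|\cT v\|^2=\sum_i\epsilon_i^2\|\cT\varphi_i\|^2.
\]
In the interior case, at least half of the degrees $j_i$ are at least $J/2$. So \eqref{eq:beta} gives
\begin{equation}\label{eq:signal}
\cS\gtrsim\frac{c_1N}{\tilde n}\cdot\frac Lk\quad\text{(interior)},\qquad\cS\gtrsim\frac{c_1N}{\tilde n}\quad\text{(boundary)}.
\end{equation}
In both cases, $\cS\gtrsim c_1N\|\cT\|^2/\tilde n$. By \eqref{eq:ntilde}, \eqref{eq:beta} and \eqref{eq:christoffel},
\begin{equation}\label{eq:V}
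V:=\sup_s\E_\sigma v(s)^2\lesssim c_1\Lambda^{D/2}e^{-3\Lambda/8}\lesssim c_1\beta_*.
\end{equation}

Let $\tilde v$ be $v$ clipped to $[-1/10,1/10]$. In the interior case, let $G_\sigma$ be proportional to $(1+\tilde v)\nu$. In the boundary case, let $G_\sigma$ be proportional to the sum of two measures. The first is $\zeta(1+\tilde v)\nu$, placed on the face $s_d=0$. The second is the law of $((1-\theta)S,\theta)$ for $S\sim\nu$. The normalizing masses lie in $[1/2,3]$.

\paragraph{Clipping has little effect.}
We have $|v-\tilde v|\le10v^2$ and $\E_\sigma v(s)^4\le3V\,\E_\sigma v(s)^2$. Hence
\begin{equation}\label{eq:clip}
\E_\sigma\|\cT(v-\tilde v)\|^2\lesssim\|\cT\|^2V\sum_i\epsilon_i^2\lesssim\|\cT\|^2\frac{c_1^2N}{\tilde n}\lesssim c_1\cS.
\end{equation}

\paragraph{The signs are hard to learn.}
Let $v'$ be obtained from $v$ by flipping $\sigma_i$. Pointwise,
\[
|(v-\tilde v)-(v'-\tilde v')|\le10\,|v-v'|\,(|v|+|v'|),
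\]
because $v-\tilde v$ is a $1$-Lipschitz function of $v$ that vanishes when $|v|\le1/10$. With \eqref{eq:V}, this gives
\[
\E_\sigma\|E_m(\tilde v-\tilde v')\|^2\lesssim\epsilon_i^2\beta_{j_i,m}+\epsilon_i^2V\lesssim c_1/\tilde n.
\]

Before normalization, the law of one row is $\zeta(1+E_m\tilde v)P_0$, plus a measure that does not depend on $\sigma$. Adding a common measure cannot increase Hellinger distance. Normalizing increases it by at most a constant factor. So the squared Hellinger distance between the two laws of a row is $\lesssim\zeta\|E_m(\tilde v-\tilde v')\|^2$.

Squared Hellinger distance is subadditive over independent rows. The total variation distance between the two laws of the training data therefore has mean $\lesssim\sqrt{c_1}$. For small $c_1$, this mean is at most $1/2$. Given the other signs, the expected absolute posterior mean of $\sigma_i$ equals that total variation distance. Hence $\E\,\Var(\sigma_i\mid\text{data})\ge1/2$.

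Let $\hat u\in L^2(P_0)$ be any function computed from the training data and independent randomness. Projecting onto the orthogonal functions $\cT\varphi_i$ gives
\begin{equation}\label{eq:assouad}
\E\|\hat u-\cT v\|^2\ge\sum_i\epsilon_i^2\|\cT\varphi_i\|^2\,\E\,\Var(\sigma_i\mid\text{data})\ge\cS/2.
\end{equation}

\subsection{From Combiners to Estimates}

Fix a learned combiner $q$. We use $\KL(p\,\|\,q)\ge\sum_\ell(\sqrt{p_\ell}-\sqrt{q_\ell})^2$.

In the interior case, let $p^0$ be the calibrated combiner for $\nu$. Under $G_\sigma$, the calibrated combiner satisfies
\[
\frac{p_{Y_K}}{p^0_{Y_K}}=\frac{1+E_K\tilde v}{1+E_k\tilde v}=1+u_\sigma,\qquad u_\sigma=\frac{\cT\tilde v}{1+E_k\tilde v}.
\]
Let $\hat u$ be $q_{Y_K}/p^0_{Y_K}-1$, clipped to $[-1/2,1/2]$. This interval contains $u_\sigma$. The law of the panel has density at least $1/2$ with respect to $P_0$. Hence
\[
\Gap(q;G_\sigma)\gtrsim\E\big[\|\hat u-u_\sigma\|^2\mid\sigma\big].
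\]

In the boundary case, consider only panels that do not contain label $d$. Their unnormalized law is $\zeta(2+E_k\tilde v)P_0$. On them,
\[
p_d=\frac\theta{2+E_k\tilde v}=\frac\theta2\Big(1-\frac{u_\sigma}2\Big),\qquad u_\sigma=\frac{\cT\tilde v}{1+E_k\tilde v/2}.
\]
Let $\hat u$ be $2-4q_d/\theta$, clipped to $[-1/2,1/2]$. Keeping only the term for label $d$ gives
\[
\Gap(q;G_\sigma)\gtrsim\zeta\theta\,\E\big[\|\hat u-u_\sigma\|^2\mid\sigma\big].
\]

In both cases, $|u_\sigma-\cT\tilde v|\le|\cT\tilde v|/9$. Fix $c_1$ small enough that the left side of \eqref{eq:clip} is at most $\cS/100$. Then $(\E\|u_\sigma-\cT v\|^2)^{1/2}\le\sqrt\cS/4$. By \eqref{eq:assouad} and the triangle inequality, $\E\|\hat u-u_\sigma\|^2\ge\cS/5$.

Finally, use \eqref{eq:signal}. The average of $\Gap(q;G_\sigma)$ over $\sigma$ is at least a constant times
\[
\frac{NL}{nk}\asymp\frac{(kL)^{D/2}L}{nk}\quad\text{(interior)},\qquad
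\frac{\zeta\theta N}{\zeta n}\asymp\frac{(kL)^{(D-1)/2}\Lambda}{nk}\quad\text{(boundary)}.
\]
This proves the claim. \qed

\section{Proofs for Section~\ref{sec:req}}\label{app:req}

\begin{proof}[Proof of Claim~\ref{cl:uniform}]
(a) For $k\ge1$, use the combiners of Theorem~\ref{thm:main}. If $n<k^{D/2}$, then $R=1/k\le n^{-2/D}\le\varepsilon_n$. Otherwise $L\le\Lambda$ gives $R\lesssim k^{D/2-1}\Lambda^{D/2+1}/n$. For $D=1$ and $D=2$, this is $\lesssim\varepsilon_n$, because $\Lambda\le\min\{k,\log(e+n)\}$. For $D\ge3$, put $t=n/k^{D/2}\ge1$. The bound is then at most
\[
n^{-2/D}\,t^{2/D-1}\log^{D/2+1}(e+t)\lesssim n^{-2/D}.
\]

For $k=0$, apply Laplace's rule to the first labels of the $n$ rows. These are independent with law $\E s$, so the calculation in Claim~\ref{cl:laplace} bounds the gap by $D/(n+1)$. Linear interpolation preserves all these bounds.

For optimality, take $m=k+1$ in Theorem~\ref{thm:main}. Choose $k=\lceil\log(e+n)\rceil$ if $D\le2$, and $k=\lfloor n^{2/D}\rfloor+1$ if $D\ge3$.

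(b) Since $\pc_q\le\pc^*$, the learned curve cannot reach the classifier's score before $x^*$. By (a) and the slope condition, $\pc_q(x^*+C\varepsilon_n/\gamma)\ge\pc^*(x^*)$, which is at least that score.

(c) Let $\mathrm{sc}(q,\ell)\in[0,1]$ be a proper scoring rule. Propriety gives $\sum_\ell q_\ell(\mathrm{sc}(p,\ell)-\mathrm{sc}(q,\ell))\le0$. By Pinsker's inequality,
\[
\sum_\ell p_\ell\big(\mathrm{sc}(p,\ell)-\mathrm{sc}(q,\ell)\big)\le\|p-q\|_1\le\sqrt{2\,\KL(p\,\|\,q)}.
\]
Take expectations and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:waste}]
The interior case of Appendix~\ref{app:lower} supplies a distribution $G$ with $\Gap(q;G)\gtrsim(kL)^{(d+1)/2}/(nk^2)$. Its density with respect to $\nu$ lies in $[9/11,11/9]$. So its posterior after any tally $x\in T_j$ is within constant factors of the Dirichlet posterior. It follows that $\Var(s_\ell\mid x)\lesssim p_\ell(x)/(j+1)$.

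The increment $\pc^*(j+1)-\pc^*(j)$ is the mutual information between two further labels, given the first $j$. Bounding $\KL$ by $\chi^2$,
\[
\pc^*(j+1)-\pc^*(j)\le\E\sum_{\ell,\ell'}\frac{\mathrm{Cov}(s_\ell,s_{\ell'}\mid x)^2}{p_\ell(x)\,p_{\ell'}(x)}\le\E\Big(\sum_\ell\frac{\Var(s_\ell\mid x)}{p_\ell(x)}\Big)^2\lesssim\frac1{(j+1)^2}.
\]
Thus $\pc^*(k)-\pc^*(k-h)\lesssim h/k^2$ for $0\le h\le k/2$. Take $h=c(kL)^{(d+1)/2}/n$, which is $\lesssim ck\Lambda^{D/2+1}e^{-\Lambda}\lesssim ck$. For small $c$, we have $h\le k/2$ and $\pc^*(k)-\pc^*(k-h)\le\Gap(q;G)$, as required.
\end{proof}

\end{document}
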